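# The Exact Cost of Optimal Interventions on the Linear Threshold Model with Uniform Thresholds in Undirected Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a planner who knows an undirected network and its agents' thresholds, pays one unit per unit of threshold reduction, and wants a fraction $1-\epsilon$ of the agents to adopt. For independent uniform thresholds, the mean-field linear program of Cianfanelli, Messina, Como and Fagnani, designed for directed networks, has value zero. We determine the true asymptotic cost, for every $\epsilon$, on all locally tree-like networks with uniformly integrable degrees. It is given by an explicit formula in the cluster sizes of a site percolation, and a polynomial-time algorithm attains it. When the degrees are bounded and at least two, we show that interventions based only on agent types become optimal as $\epsilon\to0$ and are strictly suboptimal for each $\epsilon$ in $(0,1)$. Finally, for general thresholds on the undirected configuration model with bounded degrees, we compute the cost of full adoption under a single-crossing condition.

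## 1. Introduction

In the linear threshold model (LTM) of Granovetter (1978), an agent adopts a behavior when sufficiently many of its neighbors have done so. Kempe et al. (2003) posed the problem of choosing the best initial adopters and made uniformly random thresholds a standard assumption. For given thresholds, Chen (2009) showed that the smallest successful seed set is hard even to approximate.

The least-cost influence problem (LCIP) replaces seeding with partial reductions of the thresholds. It is NP-hard as well (Günneç et al., 2020). For full adoption, it has been solved on special networks such as trees and complete graphs (Cordasco et al., 2015; Como et al., 2026), and those two works also give general bounds. On an undirected network with $n$ agents, degrees $\kappa_i$ and uniform thresholds, they place the expected cost of full adoption between $n/2$ and $\sum_i(\kappa_i+2)/6$.

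Cianfanelli et al. (2026) approach large instances through the mean-field analysis of Rossi et al. (2019). Their planner sees only the statistics of the agent types and solves a linear program. Their guarantees concern the directed configuration model, while their experiments use undirected networks. One experiment takes uniform thresholds, linear costs and $\epsilon=0.3$. This is a singular case for the method, because the mean-field map of uniform thresholds is the identity and the linear program has value zero. We ask what the optimal intervention actually costs in this setting, and whether a statistical planner can match it.

We answer both questions on sparse, locally tree-like undirected networks. Declare each agent $j$ open with probability $1/\kappa_j$, independently, and let $C_i$ be the size of the open cluster of $i$ when $i$ is forced to be open. Theorem 1 states that the optimal cost per agent is asymptotically

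$$
\Gamma(\epsilon)=\max_{0\le\lambda\le1}\Big\{\lambda(1-\epsilon)-\int_0^\lambda F(t)\,dt\Big\},\qquad F(t)=\frac1n\sum_i\frac{\mathbb E\lfloor tC_i\rfloor}{\kappa_i}. \tag{1}
$$

No random graph model is assumed. In particular, full adoption costs $1/2$ per agent on all these networks, and reaching 70% of a long ring costs $29/105$ per agent.

Three further results complete the picture. With uniform thresholds, the expected cost is at least $(1/2-\epsilon)n$ on every undirected network without isolated agents (Theorem 2). On locally tree-like networks with bounded degrees at least two, statistical interventions are optimal in the limit $\epsilon\to0$ and for no $\epsilon$ in $(0,1)$ (Theorem 3). For general thresholds on the undirected configuration model with bounded degrees, the cost of full adoption is an area between the diagonal and the undirected mean-field map, provided that the map passes only from above the diagonal to below it (Theorem 4).

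Our tools have several sources. The relaxation in Section 2 is the load balancing problem of Hajek (1990), a case of the lexicographically optimal base of Fujishige (1980). Nagano et al. (2011) used that base for size-constrained minimization. The tree recursion in Section 3 is that of Hajek and of Anantharam and Salez (2016), who describe limiting loads through a distributional fixed-point equation. For Ising chains in a two-valued random field, which correspond to our rings, ground states and staircases like $F$ were studied by Derrida et al. (1978) and Bruinsma and Aeppli (1983). The path counting in Lemma 1 also underlies the degree-plus-one bound on the influence of a seed (Lim et al., 2015; Schoenebeck et al., 2020). The new steps are the explicit solution of the recursion on an arbitrary tree and the proof that the relaxation is asymptotically exact for the LCIP at every $\epsilon$.

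Section 2 states the problem and its relaxation. Section 3 proves (1). Section 4 contains Theorems 2–4, Section 5 works out examples, and Section 6 concludes.

**Notation.** For a vector $x$ and a set $U$, let $x(U)=\sum_{i\in U}x_i$. We write $e(U)$ for the number of links inside $U$, and $e(U,U')$ for the number between disjoint sets. We put $[y]^+=\max\{y,0\}$ and $[y]_0^1=\min\{[y]^+,1\}$.

## 2. Dynamics and Intervention

Throughout, a network is a finite simple undirected graph $(\mathcal V,\mathcal E)$ with $n$ nodes and degrees $\kappa_i\ge1$. We write $j\sim i$ for adjacency.

### 2.1 The optimization problem

Agent $i$ has a threshold $\rho_i$ in $\{0,\dots,\kappa_i\}$. An *intervention* is an integer vector $h$ with $0\le h\le\rho$, and its cost is $h(\mathcal V)$. The binary states evolve by

$$
x_i(t+1)=1\iff\sum_{j\sim i}x_j(t)\ge\rho_i-h_i .
$$

By monotonicity, $x(0)=\mathbf 0$ is the least favorable initial condition, and the set of adopters then increases to a limit $W(h)$. For $\epsilon$ in $[0,1]$, let $M=\lceil(1-\epsilon)n\rceil$ and

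$$
J_\epsilon=\min\{h(\mathcal V):\ |W(h)|\ge M\}.
$$

The thresholds are called *uniform* if they are independent and $\rho_i$ is uniform on $\{1,\dots,\kappa_i\}$. The planner observes them before choosing $h$, so $J_\epsilon$ is a random variable.

**Remark 1.** List the agents of a set $U$ in some order, and let $b_i$ count the neighbors of $i$ listed before it. If $h_i\ge\rho_i-b_i$ on $U$, then $U\subseteq W(h)$ by induction. Conversely, these inequalities hold when $W(h)$ is listed by adoption time. This description is standard; see Como et al. (2026).

**Remark 2.** The two mean-field maps $\phi$ and $\psi$ of Cianfanelli et al. (2026) are averages of $\mathbb P(\mathrm{Bin}(k,z)\ge r)$ over degrees $k$ and thresholds $r$. Their program requires $\phi(z)>z$ on $[0,\psi^{-1}(1-\epsilon)]$. Since $k^{-1}\sum_{r=1}^k\mathbb P(\mathrm{Bin}(k,z)\ge r)=z$, uniform thresholds give $\phi(z)=\psi(z)=z$. Seeding any positive fraction of every type is then feasible, and the infimum of the cost is zero for all $\epsilon>0$.

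### 2.2 Marginal costs

A link helps only the endpoint that adopts later. We relax this by letting the two endpoints share it. An *allocation* assigns to each link $\{i,j\}$ numbers $a_{ij},a_{ji}\ge0$ with sum one, where $a_{ji}$ is credited to $i$. Put

$$
\Lambda_i=\rho_i-\sum_{j\sim i}a_{ji},
$$

and fix an allocation minimizing $\sum_i\Lambda_i^2$. By strict convexity, the resulting vector $\Lambda$ is unique. We call $\Lambda_i$ the *marginal cost* of $i$.

Draw an arc $j\to i$ when $a_{ji}>0$. Such an arc implies $\Lambda_j\le\Lambda_i$, since otherwise moving some credit from $i$ to $j$ would lower the sum of squares. Call a set *closed* if no arc enters it from outside. For real $\lambda$, define $H_\lambda(U)=\rho(U)-e(U)-\lambda|U|$. Then

$$
H_\lambda(U)=\sum_{i\in U}(\Lambda_i-\lambda)+\sum_{i\in U,\ j\notin U,\ j\sim i}a_{ji}.
$$

The set $\{\Lambda\le\lambda\}$ minimizes both sums. Therefore

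$$
U\text{ minimizes }H_\lambda\iff U\text{ is closed and }\{\Lambda<\lambda\}\subseteq U\subseteq\{\Lambda\le\lambda\}. \tag{2}
$$

The strongly connected components of the arcs are called *blocks*. The marginal cost is constant on each block. We order the blocks by non-decreasing marginal cost, in such a way that all arcs between blocks point forward. A link between two blocks is then credited entirely to its later endpoint. A *tree block* is a block that induces a tree in the network.

Let $L_\epsilon$ be the sum of the $M$ smallest numbers $[\Lambda_i]^+$.

**Proposition 1.** *For every network and threshold vector:*

*i) every intervention satisfies $h(W(h))\ge\sum_{i\in W(h)}[\Lambda_i]^+$, so that $J_\epsilon\ge L_\epsilon$;*

*ii) one can compute in polynomial time an intervention with $|W(h)|\ge M$ and*

$$
h(\mathcal V)\le L_\epsilon+\sum_{B\text{ non-tree block}}\kappa(B)+\max_{B\text{ tree block}}\kappa(B), \tag{3}
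$$

*where an empty maximum is zero.*

*Proof.* i) List $W=W(h)$ by adoption time and let $D=W\cap\{\Lambda>0\}$. Links inside $D$, and links between $D$ and $W\setminus D$, are credited entirely to $D$. Thus

$$
\rho(D)-h(D)\le b(D)\le e(D)+e(D,W\setminus D)\le\rho(D)-\Lambda(D).
$$

ii) Take the shortest initial sequence of blocks containing at least $M$ agents. Set $h_i=\rho_i$ on its last block and on its non-tree blocks. The last two terms of (3) cover this expense.

Let $B$ be any other block of the sequence, with marginal cost $\lambda$. Once the earlier blocks have adopted, agent $i$ in $B$ has residual threshold

$$
\rho_i'=\lambda+\sum_{j\in B,\ j\sim i}a_{ji},
$$

which is an integer.

If $\lambda>0$, then $\rho'_i\ge1$. Root the tree $B$, pay $\rho_i'$ to the root, and pay $\rho_i'-1$ to every other agent. All of $B$ adopts, at cost $\rho'(B)-e(B)=\lambda|B|$.

If $\lambda\le0$, pay nothing. Suppose that the set $D$ of agents of $B$ that never adopt is nonempty. Then

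$$
|D|+e(D,B\setminus D)\le\rho'(D)\le e(D)+e(D,B\setminus D),
$$

which is impossible because $D$ induces a forest.

The blocks before the last contain fewer than $M$ agents, and these have the smallest marginal costs. This gives (3). Finally, the allocation solves a convex quadratic program with rational data, and such programs can be solved exactly in polynomial time (Kozlov et al., 1980). ∎

Two tasks remain: to find the distribution of the marginal costs, and to show that most agents lie in small tree blocks.

## 3. Optimal Intervention in tree-like networks

In this section the thresholds are uniform. Let $T_R(i)$ be the set of nodes within distance $R\ge1$ of $i$. We call $i$ *$R$-acyclic* if $T_{R+1}(i)$ induces a tree.

**Definition 1.** A sequence of networks with $n\to\infty$ is *locally tree-like* if, for every $R$, the fraction of $R$-acyclic nodes tends to one. It is *sparse* if its degrees are uniformly integrable, that is,

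$$
u(K):=\sup_n\frac1n\sum_{i:\ \kappa_i>K}\kappa_i\longrightarrow0\qquad\text{as }K\to\infty .
$$

### 3.1 An auxiliary percolation

Consider the percolation defined before (1). Let $C_i^R$ be the size of the cluster of $i$ in the subgraph induced by $T_R(i)$, and put $F_i(\lambda)=\mathbb E\lfloor\lambda C_i\rfloor/\kappa_i$ for $0\le\lambda<1$.

Let $(X_t)$ be the simple random walk started at $i$. If $i$ is $R$-acyclic, define

$$
s_R(i)=\mathbb P(X_{t+1}\ne X_{t-1}\text{ for }t=1,\dots,R).
$$

Otherwise put $s_R(i)=1$.

**Lemma 1.** *In every network, $\mathbb EC_i\le1+\kappa_i$. If $i$ is $R$-acyclic, then $\mathbb EC_i^R=1+\kappa_i(1-s_R(i))$.*

*Proof.* Consider a self-avoiding path $i=v_0,\dots,v_\ell$ with $\ell\ge1$. It is open with probability $\prod_{t=1}^\ell\kappa_{v_t}^{-1}$. This is $\kappa_i$ times the probability that the walk follows the path and then steps back to $v_{\ell-1}$. These events for the walk are disjoint, which proves the inequality.

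If $i$ is $R$-acyclic, the paths with $\ell\le R$ correspond bijectively to the nodes of $T_R(i)\setminus\{i\}$. Their events partition the event that the walk backtracks at some $t\le R$. ∎

**Lemma 2.** *Along a sparse, locally tree-like sequence:*

*i) $\lim_{R\to\infty}\limsup_n n^{-1}\sum_is_R(i)=0$;*

*ii) for fixed $R$, $\max_i\kappa(T_R(i))=o(n)$;*

*iii) for fixed $R$, $\lim_{q\to\infty}\limsup_n n^{-1}\sum_i\min\{1,|T_R(i)|/q\}=0$.*

*Proof.* See Appendix A. ∎

### 3.2 Distribution of the marginal costs

Fix an $R$-acyclic node $i$ and $\lambda$ in $[0,1)$. Write $T=T_R(i)$ and root $T_{R+1}(i)$ at $i$. A *boundary condition* $\tau$ assigns a value $m_l=\tau_l$ in $\{0,1\}$ to each node $l$ at depth $R+1$. Working towards the root, define

$$
S_j=\lambda+\sum_{l\text{ child of }j}m_l\quad(j\in T),\qquad m_j=[S_j+1-\rho_j]_0^1\quad(j\in T\setminus\{i\}). \tag{4}
$$

These quantities are non-decreasing in $\tau$. Superscripts indicate the boundary condition, with $0$ and $1$ denoting the two constant ones.

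**Lemma 3.** *We have*

$$
\rho_i\le S_i^0\ \Longrightarrow\ \Lambda_i\le\lambda\ \Longrightarrow\ \rho_i\le S_i^1 .
$$

*Moreover, if $\Lambda_i=\lambda$ and $\rho_i\le S_i^0$, then the block of $i$ is contained in $T$.*

*Proof.* Let $U_0$ minimize $H_\lambda$, and let $\tau$ be its indicator at depth $R+1$. We minimize $H_\lambda$ over the sets that agree with $U_0$ outside $T$.

For $j$ in $T$, consider the terms of $H_\lambda$ that belong to the subtree of $j$. Let $\Delta_j$ be their minimum with $j$ included, minus their minimum with $j$ excluded. A boundary child $l$ contributes $-\tau_l$ to $\Delta_j$. Any other child contributes

$$
\min\{0,\Delta_l-1\}-\min\{0,\Delta_l\}=-[1-\Delta_l]_0^1 .
$$

By induction, $\Delta_j=\rho_j-S_j^\tau$. Consequently, $\rho_i\le S_i^\tau$ if and only if some minimizer of $H_\lambda$ contains $i$ and agrees with $U_0$ outside $T$.

First take $U_0=\{\Lambda\le\lambda\}$, the largest minimizer. Then $\Lambda_i\le\lambda$ if and only if $\rho_i\le S_i^\tau$, and both implications follow from $S_i^0\le S_i^\tau\le S_i^1$.

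For the last claim, let $B$ be the block of $i$ and let $U_0$ be the union of the earlier blocks. It is a minimizer by (2). Since $\rho_i\le S_i^0\le S_i^\tau$, some minimizer $U$ contains $i$ and agrees with $U_0$ outside $T$. As $U$ is closed and $B$ is strongly connected, $B\subseteq U\setminus U_0\subseteq T$. ∎

The next result solves recursion (4). The idea is that each message differs from $\lambda$ times a cluster size by an integer whose mean can be computed.

**Proposition 2.** *Let $i$ be $R$-acyclic and $0\le\lambda<1$. For the constant boundary conditions $\tau=0,1$,*

$$
\mathbb P(\rho_i\le S_i^\tau)=\frac{\mathbb E\lfloor\lambda C_i^R\rfloor}{\kappa_i}+\tau\,s_R(i). \tag{5}
$$

*Both $\mathbb P(\Lambda_i\le\lambda)$ and $F_i(\lambda)$ lie between these two values. In particular,*

$$
|\mathbb P(\Lambda_i\le\lambda)-F_i(\lambda)|\le s_R(i). \tag{6}
$$

*Proof.* A node $j$ in $T\setminus\{i\}$ has $\kappa_j-1$ children, so $0\le S_j<\kappa_j$. Declare $j$ open if $\rho_j=\lfloor S_j\rfloor+1$. Reveal the thresholds one at a time, children before parents. Whatever has been revealed before $j$, it is open with conditional probability $1/\kappa_j$. The open nodes therefore form exactly the independent percolation of Section 3.1.

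By (4), $m_j=1$ if $\rho_j\le\lfloor S_j\rfloor$, $m_j=S_j-\lfloor S_j\rfloor$ if $j$ is open, and $m_j=0$ otherwise. Hence $\mathbb Em_j=\mathbb ES_j/\kappa_j$.

Put $c_l=0$ on the boundary and $c_j=\mathbb 1\{j\text{ open}\}(1+\sum_lc_l)$, where sums run over children. Then $\mathbb Ec_j=(1+\sum_l\mathbb Ec_l)/\kappa_j$. Now define

$$
Y_j=m_j-\lambda c_j .
$$

On the boundary, $Y_l=\tau$. If $j$ is open, then $Y_j=\sum_lY_l-\lfloor S_j\rfloor$. If it is not, then $Y_j$ is $0$ or $1$. Thus every $Y_j$ is an integer. The two formulas for the means give

$$
\mathbb EY_j=\frac1{\kappa_j}\sum_l\mathbb EY_l .
$$

At the root, $S_i^\tau=\lambda C_i^R+Y$, where $Y=\sum_{j\sim i}Y_j$ is an integer. Iterating the last identity along the paths $i=v_0,\dots,v_{R+1}$ to the boundary, we get

$$
\mathbb EY=\tau\sum_{\text{paths}}\ \prod_{t=1}^R\kappa_{v_t}^{-1}=\tau\kappa_is_R(i).
$$

Since $0\le S_i^\tau<\kappa_i+1$ and $\rho_i$ is independent of $S_i^\tau$,

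$$
\kappa_i\,\mathbb P(\rho_i\le S_i^\tau)=\mathbb E\lfloor S_i^\tau\rfloor=\mathbb E\lfloor\lambda C_i^R\rfloor+\mathbb EY .
$$

This is (5). The claim on $\mathbb P(\Lambda_i\le\lambda)$ follows from Lemma 3. The claim on $F_i$ follows from $0\le\lfloor\lambda C_i\rfloor-\lfloor\lambda C_i^R\rfloor\le C_i-C_i^R$, whose last term has mean at most $\kappa_is_R(i)$ by Lemma 1. ∎

**Remark 3.** On a finite tree, $s_R(i)=0$ for large $R$. Hence $\mathbb P(\Lambda_i\le\lambda)=\mathbb E\lfloor\lambda C_i\rfloor/\kappa_i$ holds exactly, at every node and for all $0\le\lambda<1$.

### 3.3 The optimal cost

We now prove the main result. Recall that $F$ and $\Gamma$ in (1) depend on the network only.

**Theorem 1.** *Along every sparse, locally tree-like sequence of networks with uniform thresholds,*

$$
\mathbb E\sup_{0\le\epsilon\le1}\Big|\frac{J_\epsilon}n-\Gamma(\epsilon)\Big|\longrightarrow0 .
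$$

*The same holds with $J_\epsilon$ replaced by the cost of the polynomial-time intervention of Proposition 1.*

*Proof.* *Step 1: the empirical distribution.* Let $\hat F(\lambda)$ be the fraction of agents with $\Lambda_i\le\lambda$. Fix $\lambda$ in $[0,1)$ and $R$. Put $I_i=\mathbb 1\{\rho_i\le S_i^0\}$ if $i$ is $R$-acyclic, and $I_i=0$ otherwise. Lemma 3 and Proposition 2 give

$$
\mathbb E\big|\mathbb 1\{\Lambda_i\le\lambda\}-I_i\big|\le s_R(i),\qquad|\mathbb EI_i-F_i(\lambda)|\le s_R(i).
$$

For nodes that are not $R$-acyclic, this uses $F_i\le1$, a consequence of Lemma 1.

The variables $I_i$ and $I_j$ are independent when $i$ and $j$ are at distance greater than $2R$. The variance of $n^{-1}\sum_iI_i$ is therefore at most $\max_i|T_{2R}(i)|/n$, which vanishes by Lemma 2(ii). Letting $n\to\infty$ and then $R\to\infty$, we obtain

$$
\mathbb E|\hat F(\lambda)-F(\lambda)|\longrightarrow0 . \tag{7}
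$$

*Step 2: the blocks.* Call $i$ *$R$-good* if it is $R$-acyclic, $0<\Lambda_i<1$, and its block lies in $T_R(i)$. Let $Z_R$ be the set of the other agents. Let $Q$ be the set of fractions in $(0,1)$ with denominator at most $q$, so that $|Q|\le q^2$.

Let $i$ be $R$-acyclic and $\lambda\in Q$. By (6) and its left limit,

$$
\mathbb P(\Lambda_i=\lambda)\ge\frac{\mathbb P(\lambda C_i\in\mathbb Z)}{\kappa_i}-2s_R(i).
$$

If $\Lambda_i=\lambda$ and $i\in Z_R$, then $S_i^0<\rho_i\le S_i^1$ by Lemma 3. By (5), this last event has probability $s_R(i)$. When $C_i\le q$, exactly $C_i-1$ elements of $Q$ make $\lambda C_i$ an integer. Summing over $Q$ therefore yields

$$
\mathbb P(i\notin Z_R)\ge\frac{\mathbb E[(C_i-1)\mathbb 1\{C_i\le q\}]}{\kappa_i}-3q^2s_R(i).
$$

For $r\le R$, we have $(C_i-1)\mathbb 1\{C_i\le q\}\ge C_i^r-1-|T_r(i)|\,\mathbb 1\{C_i>q\}$. Lemma 1 gives the mean of $C_i^r$ and, by Markov's inequality, $\mathbb P(C_i>q)\le\kappa_i/q$. Hence

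$$
\mathbb P(i\in Z_R)\le s_r(i)+\min\{1,|T_r(i)|/q\}+3q^2s_R(i).
$$

This bound is trivial if $i$ is not $R$-acyclic. Average it over $i$, and choose first $r$, then $q$, then $R$ large. Lemma 2 shows that $\lim_R\limsup_n\mathbb E|Z_R|/n=0$. Since $\kappa(Z_R)\le K|Z_R|+u(K)n$ for every $K$, also

$$
\lim_{R\to\infty}\limsup_n\ \mathbb E\kappa(Z_R)/n=0 . \tag{8}
$$

A block containing an $R$-good agent $i$ is a tree block inside $T_R(i)$. Every other block lies in $Z_R$. So the last two terms of (3) sum to at most $2\kappa(Z_R)+\max_i\kappa(T_R(i))$. By (8) and Lemma 2(ii), both costs in the statement differ from $L_\epsilon$ by at most a quantity that does not depend on $\epsilon$ and has mean $o(n)$.

*Step 3: the value of the relaxation.* Replacing each $[\Lambda_i]^+$ with $[\Lambda_i]_0^1$ changes $L_\epsilon$ by at most $\kappa(Z_R)$, because $\Lambda_i\le\kappa_i$. The sum of the $M$ smallest among numbers $y_i$ in $[0,1]$ is

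$$
\max_{0\le\lambda\le1}\Big\{\lambda M-\sum_i[\lambda-y_i]^+\Big\}.
$$

For $y_i=[\Lambda_i]_0^1$, the inner sum equals $n\int_0^\lambda\hat F$. Therefore

$$
\sup_\epsilon\Big|\frac{L_\epsilon}n-\Gamma(\epsilon)\Big|\le\frac{1+\kappa(Z_R)}n+\int_0^1|\hat F-F| .
$$

We conclude by (7), (8) and bounded convergence. ∎

Theorem 1 identifies $F(\lambda)$ as the fraction of agents worth reaching when each adopter is valued at $\lambda$. Although $F$ depends on the network, the resulting cost obeys bounds that do not.

**Corollary 1.** *Under the assumptions of Theorem 1, uniformly in $\epsilon$,*

$$
\frac{(1-\epsilon)^2}2\le\Gamma(\epsilon)\le\min\Big\{\frac{1-\epsilon}2,\ \frac{(1-\epsilon)^2}2+\frac1{2n}\sum_i\frac1{\kappa_i}\Big\}+o(1).
$$

*In particular, $J_0/n\to1/2$ in mean.*

*Proof.* Let $\beta=n^{-1}\sum_i(\mathbb EC_i-1)/\kappa_i$. By Lemmas 1 and 2, $\beta\le1$ and $\beta\to1$. For an integer $s\ge2$, $0\le\lambda<1$ and $j=\lfloor\lambda s\rfloor\le s-1$,

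$$
\int_0^\lambda\lfloor ts\rfloor\,dt=j\lambda-\frac{j(j+1)}{2s}\le j\lambda-\frac{j^2}{2(s-1)}\le\frac{(s-1)\lambda^2}2 .
$$

The integral vanishes for $s=1$. Thus $\int_0^\lambda F\le\lambda^2/2$, which gives the lower bound.

Next, $F\le1$ and $\int_0^1F=\beta/2$, so $\Gamma(0)=1-\beta/2$. As $\Gamma$ is convex and $\Gamma(1)=0$, the first upper bound follows. The second follows from $\lfloor ts\rfloor\ge t(s-1)-(1-t)$. ∎

## 4. Comparison with the statistical approach

### 4.1 Arbitrary undirected networks

For $\epsilon<1/2$, the gap between the true cost and the value zero of Remark 2 persists in the presence of short cycles.

**Theorem 2.** *Let the thresholds be uniform.*

*i) On every network, $\mathbb EJ_\epsilon\ge(1/2-\epsilon)n$.*

*ii) A sequence of networks with bounded degrees and $n\to\infty$ satisfies $\mathbb EJ_0/n\to1/2$ if and only if it is locally tree-like.*

*Proof.* i) We may assume $\epsilon<1/2$. We use a variant of the reversal symmetry of Como et al. (2026). Replace each $\rho_i$ with $\kappa_i+1-\rho_i$, which preserves the law of the thresholds, and exchange the two shares of every link. This turns $\Lambda_i$ into $1-\Lambda_i$. Since $\sum_i\Lambda_i$ does not depend on the allocation, optimality is preserved.

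The order statistics thus satisfy $\mathbb E\Lambda_{(t)}+\mathbb E\Lambda_{(n+1-t)}=1$. By Proposition 1,

$$
\mathbb EJ_\epsilon\ge\sum_{t=n-M+1}^M\mathbb E\Lambda_{(t)}=M-\frac n2 .
$$

ii) Sufficiency follows from Corollary 1. For necessity, list all agents by adoption time under an optimal intervention. By Remark 1,

$$
J_0\ge\sum_i[\rho_i-b_i]^+=\rho(\mathcal V)-|\mathcal E|+\sum_i[b_i-\rho_i]^+,
$$

and $\rho(\mathcal V)-|\mathcal E|$ has mean $n/2$.

Suppose the sequence is not locally tree-like. As the degrees are bounded, along a subsequence there are linearly many disjoint cycles of bounded length. On each of them, all thresholds equal one with probability bounded away from zero. In that case the last agent of the cycle has $b_i-\rho_i\ge1$. Hence $\limsup\mathbb EJ_0/n>1/2$. ∎

### 4.2 Statistical interventions

We call an intervention *statistical* if, given the thresholds, the $h_i$ are drawn independently from laws that depend only on $n$ and on the type $(\kappa_i,\rho_i)$. This is the lottery form of the interventions of Cianfanelli et al. (2026).

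**Theorem 3.** *Consider a locally tree-like sequence with uniform thresholds and $2\le\kappa_i\le K$.*

*i) For every $\delta>0$, some statistical intervention has expected cost at most $(1/2+\delta)n$ and satisfies $|W(h)|/n\to1$ in probability.*

*ii) For every $\epsilon$ in $(0,1)$ there is $c=c(\epsilon,K)>0$ such that all statistical interventions with $\mathbb P(|W(h)|\ge M)\to1$ satisfy*

$$
\liminf_n\frac{\mathbb Eh(\mathcal V)}{\mathbb EJ_\epsilon}\ge1+c .
$$

*Proof.* i) With probability $\alpha>0$, set $h_i=\rho_i$. Otherwise set $h_i=1$ with probability $(\rho_i-1)/(\kappa_i-1)$, and $h_i=0$ with the remaining probability. The expected cost per agent is at most $1/2+\alpha K$. The new threshold is zero with probability $\alpha$ and is otherwise uniform on $\{1,\dots,\kappa_i-1\}$.

Let $i$ be $R$-acyclic, and keep the nodes at depth $R+1$ in state $0$. Let $f_j$ be the probability that $j\neq i$ fails to adopt using only its own subtree. Then $f_j$ is $1-\alpha$ times the average of $f_l$ over its $\kappa_j-1$ children. Using any $\kappa_i-1$ children of the root, we get $\mathbb P(i\notin W(h))\le(1-\alpha)^{R+1}$. Since $R$ is arbitrary, it suffices to take $\alpha\le\delta/K$.

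ii) Let $\eta=\epsilon/8$, and let $\lambda^*$ be the $M$-th smallest of the $[\Lambda_i]^+$. Every integer $s\ge1$ satisfies $\lfloor(1-2\eta)s\rfloor\ge(1-4\eta)(s-1)$. Thus $F(1-2\eta)\ge1-\epsilon/2-o(1)$, and (7) gives $\lambda^*\le1-2\eta$ with probability tending to one.

Suppose that this holds and that $W=W(h)$ has at least $M$ agents. Proposition 1(i) and the identity $L_\epsilon=\lambda^*M-\sum_i[\lambda^*-[\Lambda_i]^+]^+$ give

$$
h(\mathcal V)\ge L_\epsilon+\sum_{i\in W}[\Lambda_i-\lambda^*]^++h(\mathcal V\setminus W)\ge L_\epsilon+\eta N, \tag{9}
$$

where $N$ counts the agents with $h_i\ge1$ and $\Lambda_i>1-\eta$.

Take $R=\lceil1/\eta\rceil$ and an $R$-acyclic node $i$. Consider the event that $\rho_j=\kappa_j$ for all $j\ne i$ in $T_R(i)$. It is independent of $(\rho_i,h_i)$ and has probability at least $\pi=K^{-K^{R+1}}$. On this event, recursion (4) with $\lambda=1-\eta$ gives $m_j\le[m_l-\eta]^+$ for every child $l$ of $j$. Each such $j$ has a child, so all messages into the root vanish. Then $S_i^1<1\le\rho_i$, and $\Lambda_i>1-\eta$ by Lemma 3.

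Since $\mathbb P(h_i\ge1)\ge\mathbb Eh_i/K$, we obtain $\mathbb EN\ge(\pi/K)\,\mathbb Eh(\mathcal V)-o(n)$. All terms of (9) are $O(n)$, so

$$
(1-\eta\pi/K)\,\mathbb Eh(\mathcal V)\ge\mathbb EL_\epsilon-o(n).
$$

Finally, $\mathbb EL_\epsilon=\mathbb EJ_\epsilon-o(n)$ by the proof of Theorem 1, and $\mathbb EJ_\epsilon$ is of order $n$ by Corollary 1. ∎

By part i) and Corollary 1, the best statistical intervention asymptotically overpays by at most $\epsilon$ per agent. By part ii), the overpayment is positive for every $\epsilon$ in $(0,1)$.

### 4.3 General threshold statistics

For full adoption we can go beyond uniform thresholds. Let $p$ be a finitely supported distribution of types $(k,r)$, with $k\ge1$, $0\le r\le k$ and mean degree $\mu$. In the *undirected configuration model*, the agents have prescribed types in the support of $p$, with frequencies tending to $p$, and the network is a uniform simple graph with those degrees. Its mean-field map (see Lelarge, 2012) is

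$$
\tilde\phi(z)=\frac1\mu\sum_{k,r}k\,p_{kr}\,\mathbb P(\mathrm{Bin}(k-1,z)\ge r).
$$

**Theorem 4.** *Suppose that, for some $z^*$ in $[0,1]$, $\tilde\phi(z)\ge z$ on $[0,z^*]$ and $\tilde\phi(z)\le z$ on $[z^*,1]$. Then, on the undirected configuration model,*

$$
\frac{J_0}n\longrightarrow\mu\int_{z^*}^1\big(z-\tilde\phi(z)\big)\,dz\qquad\text{in probability.}
$$

*Proof.* See Appendix B. ∎

Uniform thresholds give $\tilde\phi(z)=(1-1/\mu)z$, and we recover the value $1/2$.

## 5. Examples

On a perfect matching, $C_i=2$ and $\Gamma(\epsilon)=(1-\epsilon)/2$. On locally tree-like $k$-regular networks, the limiting cost tends to $(1-\epsilon)^2/2$ as $k\to\infty$. The two network-independent bounds of Corollary 1 are therefore sharp.

On a long ring, the cluster size has limiting law $\mathbb P(C=s)=s2^{-s-1}$, with mean $3$. In the limit,

$$
F(\lambda)=\sum_{s\ge1}s\,2^{-s-2}\lfloor\lambda s\rfloor ,
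$$

which jumps at every rational number in $(0,1)$.

Take $\epsilon=0.3$. The residues $0,1,2$ of $C$ modulo $3$ have probabilities $12/49$, $20/49$ and $17/49$. It follows that $F$ jumps from $67/98$ to $79/98$ at $\lambda=2/3$. Since $0.7$ lies between these values, the maximum in (1) is attained there. From

$$
\int_0^{2/3}\lfloor ts\rfloor\,dt=\frac{2s}9-\frac13+\frac{\mathbb 1\{3\nmid s\}}{9s}
$$

we get $\int_0^{2/3}F=4/21$. Hence

$$
\frac{J_{0.3}}n\longrightarrow\frac23\cdot\frac7{10}-\frac4{21}=\frac{29}{105}\approx0.276 .
$$

For the same $\epsilon$, the asymptotic cost per agent lies between $0.245$ and $0.35$ on every sparse, locally tree-like sequence. The power grid network used by Cianfanelli et al. (2026) is a fixed graph with $4941$ nodes, so the asymptotic formula gives no guarantee for it. Theorem 2 does apply: with uniform thresholds, the expected cost of reaching 70% of its agents is at least $988$.

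## 6. Conclusion

We have determined the asymptotic value of the LCIP with unit linear costs and uniform thresholds on sparse, locally tree-like undirected networks, at every adoption level. The value is governed by a site percolation and is attained by sorting the agents by marginal cost. For bounded degrees at least two, detailed information lowers the cost of partial adoption, and this advantage vanishes as the target approaches the whole population.

For other threshold distributions, we have computed the cost only for full adoption, on the configuration model and under a single-crossing condition. Partial adoption with general thresholds, and the exact cost on networks with many short cycles, are not settled here.

## Appendix A. Proof of Lemma 2

i) Start the walk from its stationary law $\kappa_i/\kappa(\mathcal V)$. By Markov's inequality, the probability that more than $R/2$ of $X_1,\dots,X_R$ have degree above $K$ is at most $2u(K)n/\kappa(\mathcal V)$. At each visit to a node of degree at most $K$, the walk backtracks with conditional probability at least $1/K$. Since $\kappa_i\ge1$ and only $o(n)$ nodes fail to be $R$-acyclic,

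$$
\frac1n\sum_is_R(i)\le2u(K)+\frac{\kappa(\mathcal V)}n\Big(1-\frac1K\Big)^{R/2}+o(1).
$$

The mean degree is bounded. Let $n$, then $R$, then $K$ tend to infinity.

ii) Every set satisfies $\kappa(U)\le K|U|+u(K)n$ for all $K$, and has at most $\kappa(U)$ neighbors. By induction on $R$, there are functions $\omega_R(\delta)$, vanishing as $\delta\to0$, such that the $R$-neighborhood of any set of at most $\delta n$ nodes has total degree at most $\omega_R(\delta)n$. Apply this to singletons.

iii) Apply the same bound to the nodes of degree above $K\ge2$, which number at most $u(K)n$. Every $i$ outside their $R$-neighborhood has $|T_R(i)|\le K^{R+1}$. The average in the statement is thus at most $\omega_R(u(K))+K^{R+1}/q$. Let $q$ and then $K$ tend to infinity. ∎

## Appendix B. Proof of Theorem 4

Let $K$ bound the degrees. Assume first that $z^*$ is the only fixed point of $\tilde\phi$ in $[0,1]$.

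*Deterministic bounds.* Let $A=W(\mathbf 0)$. Starting from $\mathcal V$, repeatedly delete an agent $i\notin A$ that has at most $\rho_i$ remaining neighbors. Let $B\supseteq A$ be the final set. We claim that

$$
0\le J_0-\big(H_0(\mathcal V)-H_0(A)\big)\le K|B\setminus A| . \tag{10}
$$

Every order has $b(\mathcal V\setminus A)\le|\mathcal E|-e(A)$, with equality if $A$ comes first. Remark 1 then gives the lower bound. For the upper bound, list $A$ by adoption time, then $B\setminus A$, then the deleted agents in reverse order. Pay $[\rho_i-b_i]^+$ to each agent. This is zero on $A$ and equals $\rho_i-b_i$ on the deleted agents. On $B\setminus A$ it exceeds $\rho_i-b_i$ by at most $K$.

*Local bounds.* At $\lambda=0$, recursion (4) reads $m_j=\mathbb 1\{S_j\ge\rho_j\}$. For an $R$-acyclic node $i$,

$$
\rho_i\le S_i^0\ \Longrightarrow\ i\in A\ \Longrightarrow\ i\in B\ \Longrightarrow\ \rho_i\le S_i^1 . \tag{11}
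$$

The first implication follows by induction from the boundary.

For the last one, say that $j\in B$ *supports* a neighbor $v\in B$ if either $v\notin A$, or both lie in $A$ and $j$ adopts strictly earlier. Every $v\in B$ has at least $\rho_v$ supporters, and more than $\rho_v$ if $v\notin A$. If $j\in A$ supports $v$, then $v$ does not support $j$. So any supporter $j$ of $v$ has at least $\rho_j$ supporters other than $v$. By induction from the boundary, every node that supports its parent has $m_j^1=1$, which proves (11).

*Passage to the limit.* We use the local convergence of the configuration model (van der Hofstad, 2024, Chapter 4). The empirical law of neighborhoods of any fixed radius converges in probability to that of a Galton–Watson tree. Its root has type law $p$ and $k$ children, and every other node has type law $kp_{kr}/\mu$ and $k-1$ children. Thresholds can be included because agents of equal degree are exchangeable in the random graph.

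On this tree, the messages $m_j^0$ increase with $R$ and the messages $m_j^1$ decrease. Their means are iterates of $\tilde\phi$ started from $0$ and from $1$, and both tend to $z^*$. The messages thus stabilize almost surely to a common Bernoulli$(z^*)$ limit. By (11), $|B\setminus A|/n\to0$ in probability, and local averages over $A$ can be computed from the limiting messages.

Let $(k,r)$ have law $p$ and, given $(k,r)$, let $N_z$ have law $\mathrm{Bin}(k,z)$. Write $N=N_{z^*}$. Then $\rho(A)/n\to\mathbb E[r\mathbb 1\{N\ge r\}]$.

The two ends of a uniform link receive asymptotically independent sums of messages from their other neighbors. Each sum reaches the threshold of its end with probability $z^*$, and reaches that threshold minus one with some probability $y$. Both ends adopt exactly when one sum reaches its threshold and the other reaches its threshold minus one. This has probability $2z^*y-(z^*)^2$. Counting the messages equal to one that enter adopters gives $\mu z^*y=\mathbb E[N\mathbb 1\{N\ge r\}]$. Therefore

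$$
\frac{H_0(A)}n\longrightarrow G(z^*),\qquad G(z)=\frac{\mu z^2}2-\mathbb E[N_z-r]^+ .
$$

Also $H_0(\mathcal V)/n\to\mathbb Er-\mu/2=G(1)$. Differentiating the binomial expectation gives $G'(z)=\mu(z-\tilde\phi(z))$, and (10) yields the result.

*The general case.* In each type, select a fraction $\delta>0$ of the agents, independently of the network. Give threshold $0$ to a proportion $z^*$ of them and threshold $k$ to the rest. The new map is $(1-\delta)\tilde\phi+\delta z^*$, whose only fixed point is $z^*$. By Remark 1, $J_0$ changes by at most $K\delta n+O(1)$. Apply the case already proved and let $\delta\to0$. ∎
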